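# A Short Proof of the PAO Theorem for Tree Shaped Inference Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAO algorithm estimates how often each arc of an inference graph is blocked, and returns a query processing strategy that is optimal for these estimates. Greiner (PODS 1992) showed that, for tree shaped graphs whose arcs are blocked independently, this strategy is probably approximately optimal once the query processor has set out to reach each arc a prescribed number of times, however seldom it arrives. This paper gives a short proof, with a smaller sample size. One Hoeffding bound controls each estimation error, already weighted by the probability of reaching the arc, and a coupling converts these weighted errors into cost. One constant in the original theorem also admits a narrower reading, under which a step of the original argument fails. We cover that reading by a further exchange argument, which shows that, for disjunctive trees and fixed-order strategies, only the database retrievals need sampling quotas.

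## 1 Introduction

A query processor that needs only one answer can save time by trying its rules and retrievals in a good order. The best order depends on success probabilities that are rarely known in advance, and the PAO algorithm [OG90, GO91, Gre92] replaces them with observed frequencies. The difficulty is that some experiments lie behind rules that are almost always blocked, so their frequencies may rest on few observations, or none. The main theorem of [Gre92], its Theorem 3, says that this does no harm in a tree with independent experiments: it is enough to *attempt* to reach each experiment sufficiently often.

The proof in [Gre92] has two halves. Its details are deferred to a report of Greiner and Orponen, later published as [GO96]. The statistical half estimates the probability $\rho$ of reaching an experiment, separately bounds the error $|\hat p-p|$ given $k$ arrivals, and maximizes the product of the two truncated bounds over $k$ by calculus. The sensitivity half quotes a bound on the partial derivatives of a strategy's expected cost, and applies the mean value theorem along a chain of intermediate probability vectors.

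This paper replaces each half with a single observation. First, if $\rho(\hat p-p)$ is large, then a certain sum of bounded scores with negative mean is nonnegative. We therefore never estimate $\rho$, condition on $k$, or maximize anything. Second, two runs of one strategy agree until they see different outcomes, so we need no formula for the expected cost or its derivatives. The resulting sample size is the one that [Gre92, Theorem 2] gives for experiments that can be sampled at will.

The tools are of course not new. Clearing the random denominator of a ratio is Fieller's device [Fie54]. The exponential bound is Hoeffding's [Hoe63], and its use at data-dependent times follows Ville [Vil39]; see [HRMS20]. Following two runs to their first disagreement is a standard way to prove simulation lemmas of the kind in [KS02]. Related bounds, which weight each error by the probability of observing it, appear in [WC17, AGNZ24]. Recent Hellinger-distance bounds [HG26, ZN26] have a better dependence on the number of experiments, but they rest on a chain rule for that distance and use one global cost range in place of the arc-by-arc constants needed here.

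Section 2 illustrates the idea and fixes the model. Section 3 gives the short proof. Section 4, which Section 3 does not use, treats the narrower reading of the theorem's constant. Section 5 comments on the scope of the results.

## 2 Motivation, Example and Definitions

Suppose a retrieval succeeds with probability $p=0.3$, but lies behind a rule that applies with probability only $\rho=0.1$. After $m$ attempts to reach it, how likely is an observed frequency of $0.8$ or more?

Give each attempt a score: $+0.2$ if the retrieval succeeds, $-0.8$ if it fails, and $0$ if we never get there. A frequency of at least $0.8$ makes the total score nonnegative. The scores are independent, lie in an interval of length $1$, and have mean $0.1\times(0.3-0.8)=-0.05$. Hoeffding's inequality therefore bounds the probability by $\exp(-2m(0.05)^2)$.

Notice that $0.05$ is the estimation error multiplied by $\rho$. This product is exactly what we need to control, since an error matters only when the retrieval is reached.

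### 2.1 Definitions

A **tree shaped inference graph** is a finite rooted tree in which each arc $a$ has a cost $f(a)>0$. The arcs entering leaves are the **retrievals**. We write $\Pi(a)$ for the arcs *above* $a$, that is, the path from the root to $a$, excluding $a$. An arc is *below* $a$ if $a$ is above it. Two distinct arcs are *beside* each other if neither is above the other.

A **context** $x$ declares each arc open ($x_a=1$) or blocked ($x_a=0$). The $n$ blockable arcs, which include the retrievals, are the **experiments**. As in [Gre92], arcs are open independently, with probabilities $p_a$ (equal to $1$ for the other arcs), and successive contexts are drawn independently. The probability that $a$ can be reached is
$$\rho_p(a)=\prod_{b\in\Pi(a)}p_b .$$
A retrieval $d$ is a *solution* in $x$ if $d$ and all of $\Pi(d)$ are open. A context is *solvable* if it has a solution.

A **strategy** $\Theta$ is a list of all the arcs in which each arc follows those above it. The processor goes through the list, tries each arc it can reach, and stops at the first solution. Thus
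$$a\text{ is tried}\iff \Pi(a)\text{ is open and no solution is listed before }a. \tag{1}$$
The cost $c(\Theta,x)$ is the total cost of the arcs tried, and $C_p[\Theta]$ is its expectation. A strategy is *optimal for $p$* if it minimizes $C_p$.

Finally, $F_\neg[a]$ is the total cost of the arcs off the path from the root through $a$:
$$F_\neg[a]=\sum_{b\notin\Pi(a)\cup\{a\}}f(b).$$

**Definition 1 (Attempts and estimates).** An *adaptive query processor* $\mathrm{QP}^A$ uses everything it has seen to decide which reachable arc to try next, when to take a new context, and when to stop. It *attempts to reach* an experiment $e$ on a context if, before trying $e$ or finding an arc of $\Pi(e)$ blocked, it commits to following $\Pi(e)$ as far as possible and trying $e$ on arrival. Every trial of $e$ belongs to an attempt, since the commitment may come at the last moment.

When sampling ends, suppose $e$ has been tried $k(e)$ times and found open $h(e)$ times. Its estimate is $\hat p_e=h(e)/k(e)$, or $1/2$ if $k(e)=0$.

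Two comments relate these definitions to those of [Gre92].

**Note 1.** An attempt cannot be declared after its failure has been seen. The Chernoff bound for $\rho$ in [Gre92] needs this convention too. Without it, a processor could meet its quota for $e$ using blocked contexts alone, and never try an easily reached experiment.

**Note 2.** In [Gre92], $F_\neg[a]$ is described in words and illustrated only for retrievals. For an internal arc, one could also read the description as leaving out arcs below $a$. The derivative bound $\partial C_p/\partial p_a\le\rho_p(a)F_\neg[a]$ used there is then false.

For example, take two disjoint paths of two arcs each. Let the first consist of $a$ and a retrieval $d$, let the upper arc of the second be unblockable, and let all costs be $1$ except $f(d)=100$. Trying the first path first costs $1+100p_a+2(1-p_ap_d)$. The derivative in $p_a$ is at least $98$, while the other path costs $2$.

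We therefore count the arcs below $a$, as the original argument requires. Section 4 shows that the theorem holds under the narrower reading as well.

## 3 The PAO Theorem

**Theorem 1 (Correctness of PAO).** *Let $\epsilon>0$ and $0<\delta<1$, and let $G$ be a tree shaped inference graph with $n$ independent experiments and probability vector $p$. Suppose $\mathrm{QP}^A$ attempts to reach each experiment $e$ on at least*
$$m(e)=\left\lceil 2\left(\frac{nF_\neg[e]}{\epsilon}\right)^2\ln\frac{2n}{\delta}\right\rceil \tag{2}$$
*contexts. Let $\Theta_{pao}$ be any strategy optimal for $\hat p$, and let $\Theta_{opt}$ be optimal for $p$. Then, with probability at least $1-\delta$,*
$$C_p[\Theta_{pao}]\le C_p[\Theta_{opt}]+\epsilon .$$

Theorem 3 of [Gre92] draws the same conclusion from
$$m'(e)=\left\lceil 2\left(\sqrt{\frac{2\epsilon}{nF_\neg[e]}+1}-1\right)^{-2}\ln\frac{4n}{\delta}\right\rceil$$
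attempts. Since $\sqrt{2y+1}-1\le y$, we have $m'(e)\ge m(e)$, so Theorem 1 implies it.

**Proof.** For each experiment with $F_\neg[e]>0$, apply Lemma 1 below with $m=m(e)$ and $\eta=\epsilon/(2nF_\neg[e])$. Each application fails with probability at most $\delta/n$. Hence, with probability at least $1-\delta$,
$$\sum_e F_\neg[e]\,\rho_p(e)\,|\hat p_e-p_e|\le\frac{\epsilon}{2}.$$
Lemma 2 then gives $|C_p[\Theta]-C_{\hat p}[\Theta]|\le\epsilon/2$ for every $\Theta$, and so
$$C_p[\Theta_{pao}]\le C_{\hat p}[\Theta_{pao}]+\frac\epsilon2\le C_{\hat p}[\Theta_{opt}]+\frac\epsilon2\le C_p[\Theta_{opt}]+\epsilon.\qquad\square$$

The first lemma uses Hoeffding's lemma [Hoe63]: if $Z$ takes values in an interval of length $1$, then $E[\exp(\lambda Z)]\le\exp(\lambda E[Z]+\lambda^2/8)$ for every real $\lambda$.

**Lemma 1 (Weighted estimation error).** *If $\mathrm{QP}^A$ attempts to reach $e$ at least $m$ times, then for every $\eta>0$,*
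$$Pr\big[\,\rho_p(e)\,|\hat p_e-p_e|>\eta\,\big]\le 2\exp(-2m\eta^2).$$

**Proof.** We may assume $\rho_p(e)>0$. Put $u=p_e+\eta/\rho_p(e)$. We bound $Pr[\hat p_e>u]$, and so may assume $u\le1$.

Give the $t$-th attempt the score $Z_t=1-u$ if it finds $e$ open, $Z_t=-u$ if it finds $e$ blocked, and $Z_t=0$ if it does not reach $e$. All three values lie in $[-u,1-u]$. Given the history up to its commitment, the attempt reaches $e$ with probability at least $\rho_p(e)$, and then finds it open with probability $p_e$. Its conditional mean score is therefore at most $\rho_p(e)(p_e-u)=-\eta$. If $\hat p_e>u$, the total score $h(e)-uk(e)$ is nonnegative, even when $k(e)=0$.

By Hoeffding's lemma with $\lambda=4\eta$, each factor $\exp(4\eta Z_t+2\eta^2)$ has conditional mean at most $1$. The running product of these factors is thus a nonnegative supermartingale, and its value when sampling ends has mean at most $1$. If $\hat p_e>u$, that value is at least $\exp(2m\eta^2)$. Markov's inequality gives $Pr[\hat p_e>u]\le\exp(-2m\eta^2)$.

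The same argument for $1-\hat p_e$ and $1-p_e$ bounds the other tail. $\square$

(If the attempts start at the root and their number is fixed in advance, the scores are independent and the ordinary Hoeffding inequality suffices. The supermartingale lets the sampling depend on the data.)

**Lemma 2 (First disagreement).** *For every strategy $\Theta$ and all probability vectors $p,q$ on the experiments,*
$$|C_p[\Theta]-C_q[\Theta]|\le\sum_e F_\neg[e]\,\rho_p(e)\,|p_e-q_e| .$$

**Proof.** Draw independent uniform variables $U_e\in[0,1)$. Let $e$ be open in the context $x$ if $U_e<p_e$, and in the context $y$ if $U_e<q_e$. Run $\Theta$ on both.

The runs coincide until they try an experiment $e$ with $x_e\ne y_e$. If this happens, then $\Pi(e)$ is open in $x$, and the runs have paid for the same arcs, including $\Pi(e)$ and $e$. Each has between $0$ and $F_\neg[e]$ left to pay. Hence
$$|c(\Theta,x)-c(\Theta,y)|\le\sum_e F_\neg[e]\cdot\mathbf 1[\Pi(e)\text{ is open in }x]\cdot\mathbf 1[x_e\ne y_e].$$
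The two indicators are independent, with means $\rho_p(e)$ and $|p_e-q_e|$. Take expectations. $\square$

This completes the proof of Theorem 1.

## 4 Quotas for the Retrievals Alone

We now return to the narrower reading of Note 2. The next theorem places no quota on internal arcs, so it implies Theorem 3 of [Gre92] whatever value $F_\neg$ is given on them.

**Theorem 2.** *In the model of Subsection 2.1, Theorem 1 remains true if the quota (2) is required only for the retrievals, with $n$ still counting all experiments.*

**Proof.** Let $F_0[e]$ be the largest value of $F_\neg[d]$ over the retrievals $d$ equal to or below $e$. When $\mathrm{QP}^A$ commits to reaching such a $d$, it has either tried $e$ already or thereby commits to reaching $e$. So every experiment meets the quota (2) with $F_0$ in place of $F_\neg$. As before, Lemma 1 shows that
$$\sum_eF_0[e]\,\rho_p(e)\,|\hat p_e-p_e|\le\epsilon/2$$
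with probability at least $1-\delta$. Now apply Lemma 4 below with $q=\hat p$. $\square$

The example in Note 2 shows that Lemma 2 fails for $F_0$. We must instead study the *difference* between two strategies.

**Definition 2 (Effect of opening an arc).** Let $F_\downarrow[e]$ and $F_\parallel[e]$ be the total costs of the arcs below $e$ and beside $e$, respectively. Note that $F_\parallel[e]\le F_0[e]$. Call $e$ *heavy* if $F_\downarrow[e]>F_\parallel[e]$.

Given a probability vector $r$, draw a context $x$ from $r$ and then force $\Pi(e)$ open. Let $x^1$ and $x^0$ be $x$ with $e$ open and blocked, respectively. Writing $g=c(\Theta,\cdot)-c(\Theta',\cdot)$, put
$$J_r(e;\Theta,\Theta')=E[g(x^1)-g(x^0)].$$

The function $C_r[\Theta]-C_r[\Theta']$ is affine in $r_e$, with slope $\rho_r(e)J_r(e;\Theta,\Theta')$. The quantity $J_r$ changes sign when the strategies are swapped, and depends on $r$ only at the arcs below and beside $e$.

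**Lemma 3 (One arc).** *We have $J_r(e;\Theta,\Theta')\le2F_0[e]$ if either (a) $e$ is not heavy, or (b) $\Theta$ is optimal for $r$ and $\rho_r(e)>0$.*

**Proof.** If $x^0$ is solvable, let $s$ be the cost that $\Theta$ pays below $e$ in $x^1$. Otherwise let $s=0$. We claim that
$$g(x^1)-g(x^0)\le s+F_0[e].$$
By (1), opening $e$ can add to a run only arcs below $e$, and can remove only arcs beside $e$. This proves the claim when $x^0$ is solvable. On an unsolvable context all strategies try the same arcs, so $g=0$ there. The only remaining case is that $x^1$ is solvable and $x^0$ is not. Then $\Theta'$ pays in $x^1$ for the whole path to some retrieval $d$ equal to or below $e$, so $g(x^1)\le F_\neg[d]\le F_0[e]$.

It now suffices to show that $E[s]\le F_\parallel[e]$. In case (a) this follows from $s\le F_\downarrow[e]$.

In case (b), move $e$ and the arcs below it to the end of $\Theta$, keeping their order. This matters only when $\Pi(e)$ is open, so condition on that event. By (1), the move has the following effects.

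- The cost paid above $e$ is unchanged.
- The cost paid beside $e$ rises by at most $x_eF_\parallel[e]$.
- The cost paid on the moved arcs drops to zero if $x^0$ is solvable, and is otherwise unchanged.

Let $\pi$ be the probability that $x^0$ is solvable and $\Theta$ tries $e$. Since $\Theta$ is optimal and $s$ is independent of $x_e$,
$$\pi f(e)+r_eE[s]\le r_eF_\parallel[e].$$
If $r_e>0$, divide by it. If $r_e=0$, then $\pi=0$, and so $s=0$ almost surely. $\square$

**Lemma 4 (Sensitivity of optimal strategies).** *If $\Theta$ is optimal for $q$, then*
$$C_p[\Theta]-\min_{\Theta'}C_p[\Theta']\le2\sum_eF_0[e]\,\rho_p(e)\,|p_e-q_e|.$$

**Proof.** We may assume that $q_e=p_e$ whenever $\rho_q(e)=0$. Resetting these coordinates changes neither $C_q$ nor $\rho_q$, and cannot increase the right side.

Every arc above a heavy arc is heavy. No two heavy arcs $a,b$ are beside each other, as this would give
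$$F_\downarrow[a]\le F_\parallel[b]<F_\downarrow[b]\le F_\parallel[a]<F_\downarrow[a].$$
The heavy arcs therefore form a path from the root, possibly empty. Change $q$ into $p$ one coordinate at a time, first going down this path and then treating the other arcs from the top down.

Let $R(r)=C_r[\Theta]-\min_{\Theta'}C_r[\Theta']$, so that $R(q)=0$. Consider the step from $r$ to $r'$ that changes $e$, and let $\Theta'$ be optimal for $r'$. The arcs above $e$ have already been changed, so
$$R(r')-R(r)\le\rho_p(e)\,(p_e-q_e)\,J_r(e;\Theta,\Theta').$$
We show that this is at most $2F_0[e]\rho_p(e)|p_e-q_e|$. We may assume $\rho_p(e)>0$ and $p_e\neq q_e$.

- If $p_e<q_e$, apply Lemma 3(b) to $J_{r'}(e;\Theta',\Theta)=-J_r(e;\Theta,\Theta')$.
- If $p_e>q_e$ and $e$ is not heavy, apply Lemma 3(a).
- If $p_e>q_e$ and $e$ is heavy, then only arcs above $e$ have been changed, so $J_r=J_q$. Also $\rho_q(e)>0$, by our first assumption. Apply Lemma 3(b) at $q$.

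Summing over the steps proves the lemma. $\square$

## 5 Conclusions

### 5.1 General comments about the proof

Section 3 uses very little about strategies. It needs only that a strategy chooses its next action from the outcomes it has seen, and tries each arc at most once, after finding the arcs above it open. Theorem 1 therefore holds, with the same proof, for any fixed class of such strategies, with both optima taken in that class. This includes adaptive strategies for trees with conjunctive rules.

Section 4 uses (1), and we claim it only for disjunctive trees and fixed-order strategies, the setting in which [Gre92] is written. One may also require strategies to be sequences of paths ending in retrievals, as in [Gre92, Note 3]. By (1), postponing each internal arc until a retrieval first needs it never adds cost, so a strategy that is optimal in this smaller class is optimal among all lists.

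Both sections assume independent experiments. Neither concerns the time needed to compute an optimal strategy, or the separate hill-climbing algorithm PIB of [Gre92].

### 5.2 Contributions

For tree shaped graphs with independent experiments, the PAO guarantee follows from one tail bound and one coupling. Scoring an unsuccessful attempt as zero bounds the weighted estimation error directly. It also shows that an experiment that is hard to reach needs no more attempts than the number of samples [Gre92] prescribes for one that is always reachable. In the disjunctive, fixed-order model, an additional exchange argument removes the quotas on internal arcs altogether.
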